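# A SHORT CONVERGENCE PROOF FOR THE PROXIMAL SP-ITERATION OF MULTIVALUED MAPPINGS WITH THE ENDPOINT CONDITION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Aggarwal, Uddin, Pakkaranang, Wairojjana and Cholamjiak on weak convergence of the proximal SP-iteration for a proper convex lower semi-continuous function and three compact-valued nonexpansive mappings in a Hilbert space. A common solution is assumed to exist, each mapping sends each common solution $p$ to $\{p\}$, the proximal parameters stay away from $0$, and the averaging coefficients stay away from $0$ and $1$. The condition on $p$ and the bound away from $1$ are used in the original proof but omitted from its statement; we show that neither can be dropped. The proof rests on one descent inequality and needs no theory of resolvents.

*2010 Mathematics Subject Classification:* 47H09, 47H10.

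*Keywords:* Proximal point algorithm, SP-iteration, multivalued mapping, endpoint condition, Fejér monotonicity.

## 1. Introduction

Consider the problem of minimizing a proper convex lower semi-continuous function $f$ on a real Hilbert space $H$. The proximal point algorithm of Martinet [12] and Rockafellar [15] approaches it by repeating the step

$$x\mapsto J_{\lambda_n}x=\operatorname*{arg\,min}_{y\in H}\Big\{f(y)+\frac1{2\lambda_n}\|y-x\|^2\Big\},\qquad \lambda_n>0 .$$

To reach a minimizer which is also a fixed point of a multivalued mapping, one can alternate this step with averaging steps. Schemes of this kind were studied for nonspreading-type mappings in [5] and for hybrid-type mappings in [10].

In 2021, Aggarwal, Uddin, Pakkaranang, Wairojjana and Cholamjiak [1] combined the proximal step with the SP-iteration of Phuengrattana and Suantai [14] for three multivalued nonexpansive mappings:

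$$
\begin{cases}
w_n=J_{\lambda_n}x_n,\\
z_n=(1-\gamma_n)w_n+\gamma_nr_n, & r_n\in T_1w_n,\\
y_n=(1-\beta_n)z_n+\beta_nq_n, & q_n\in T_2z_n,\\
x_{n+1}=(1-\alpha_n)y_n+\alpha_np_n, & p_n\in T_3y_n.
\end{cases}\tag{1.1}
$$

Their main result [1, Theorem 3.2] is the weak convergence of $\{x_n\}$ to a point of the set $\mathcal F$ of common fixed points that minimize $f$. They also give a criterion for strong convergence [1, Theorem 3.4].

The printed statement of the main result omits two hypotheses on which its proof depends. The proof of [1, Lemma 3.1] begins by using $T_ip=\{p\}$ for $p\in\mathcal F$. It later applies [1, Lemma 2.5], which requires $\alpha_n,\beta_n,\gamma_n\le b<1$. If either hypothesis is left out, the statement is false, even on the real line (Examples 3.6 and 3.7). We prove the theorem with these two hypotheses made explicit and with no other addition.

The argument in [1] first proves $x_n-w_n\to0$ and applies a uniform convexity lemma three times. It then passes from $J_{\lambda_n}$ to a fixed $J_\lambda$ by the resolvent identity. It also quotes the proximal inequality, the nonexpansiveness of $J_\lambda$, the description of the fixed points of $J_\lambda$, two demiclosedness principles and Opial's condition.

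For single-valued mappings, more economical general schemes are due to Khatibzadeh and Mohebbi [8] and to Leuştean, Nicolae and Sipoş [11]. The closest to our method is [8, Theorem 2.1 and Lemma 3.11], where lower semi-continuity already takes the place of the resolvent identity. Both schemes still show that the length of the proximal step tends to zero, and then use a further estimate to turn this into information about cluster points.

Here both of those stages are removed. We compare $w_n,z_n,y_n$ with the *next* iterate $x_{n+1}$ instead of with $x_n$. Only averaging steps separate these four points, so the length of the proximal step is never needed. A single inequality shows that the averaging residuals vanish and that $f(w_n)\to\min f$. A single limit formula then shows both that weak cluster points are fixed points and that there is only one of them. Remark 3.5 confirms that the step $x_n-w_n\to0$ is not hidden in the argument: the same proof covers iterations for which it fails.

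The ingredients are classical, and our contribution is this shorter way of combining them. The outline through monotone distances and weak cluster points goes back to Opial [13]; see [2] for its history. Keeping function values in the proximal estimate is standard, as in Güler [7] and Bačák [3]. The use of nearest points in a compact value follows Lami Dozo [9]. The strong convergence argument is the usual one for Fejér monotone sequences [4, Chapter 5].

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $K(C)$ is the family of nonempty compact subsets of $C$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For $A,B\in K(C)$, put

$$\mathcal H(A,B)=\max\Big\{\sup_{x\in A}\operatorname{dist}(x,B),\ \sup_{y\in B}\operatorname{dist}(y,A)\Big\}.$$

A mapping $T:C\to K(C)$ is *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$. Its fixed point set is $F(T)=\{x\in C:x\in Tx\}$.

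A proper convex lower semi-continuous function $f:C\to(-\infty,\infty]$ is extended by $+\infty$ outside $C$. The minimizer defining $J_\lambda x$ exists and is unique [4, Chapter 12]. It has finite $f$-value and hence lies in $C$, so (1.1) is well defined for coefficients in $[0,1]$.

The proofs quote only two textbook facts [4, Chapters 2 and 9]:

- Every bounded sequence in $H$ has a weakly convergent subsequence. Hence a bounded sequence with only one weak cluster point (weak subsequential limit) converges weakly.
- If $f$ is convex and lower semi-continuous and $u_n\rightharpoonup u$, then $f(u)\le\liminf_n f(u_n)$.

We also use the elementary identity

$$\|(1-t)u+tv-x\|^2=(1-t)\|u-x\|^2+t\|v-x\|^2-t(1-t)\|u-v\|^2,\tag{2.1}$$

valid for $u,v,x\in H$ and $t\in[0,1]$, and the following form of the calculation behind Opial's condition.

**Lemma 2.1.** *If $\{h_n\}$ is bounded, $h_n\rightharpoonup0$ and $g_n-h_n\to d$, then $\|g_n\|^2-\|h_n\|^2\to\|d\|^2$.*

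*Proof.* With $d_n=g_n-h_n$, the difference equals $\|d_n\|^2+2\langle h_n,d\rangle+2\langle h_n,d_n-d\rangle$. Both inner products tend to $0$. □

## 3. Main results

**Lemma 3.1.** *Let $T_1,T_2,T_3:C\to K(C)$ be nonexpansive, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. Assume that*

$$\mathcal F=F(T_1)\cap F(T_2)\cap F(T_3)\cap\operatorname*{arg\,min}_{y\in H}f(y)$$

*is nonempty and that the endpoint condition holds:*

$$T_1p=T_2p=T_3p=\{p\}\quad\text{for all }p\in\mathcal F.\tag{E}$$

*Let $\{x_n\}$ satisfy (1.1) with $x_1\in C$, $\lambda_n>0$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$. Put $m=\min f$ and*

$$
\begin{aligned}
\delta_n={}&2\lambda_n\big(f(w_n)-m\big)+\gamma_n(1-\gamma_n)\|w_n-r_n\|^2\\
&+\beta_n(1-\beta_n)\|z_n-q_n\|^2+\alpha_n(1-\alpha_n)\|y_n-p_n\|^2 .
\end{aligned}
$$

*Then, for all $p\in\mathcal F$ and all $n$,*

$$\|x_{n+1}-p\|^2+\delta_n\le\|x_n-p\|^2.\tag{3.1}$$

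*Proof.* For $0<t<1$, compare the minimizer $w_n$ with the point $(1-t)w_n+tp$. By convexity and (2.1),

$$
\begin{aligned}
2\lambda_nf(w_n)+\|w_n-x_n\|^2\le{}&2\lambda_n\big((1-t)f(w_n)+tm\big)+\|w_n-x_n\|^2\\
&+t\|p-x_n\|^2-t(1-t)\|w_n-p\|^2 .
\end{aligned}
$$

Cancelling, dividing by $t$ and letting $t\to0$ gives

$$\|w_n-p\|^2+2\lambda_n\big(f(w_n)-m\big)\le\|x_n-p\|^2.\tag{3.2}$$

If $v\in T_iu$, then (E) gives $\|v-p\|\le\mathcal H(T_iu,T_ip)\le\|u-p\|$. So, by (2.1), for $t\in[0,1]$,

$$\|(1-t)u+tv-p\|^2+t(1-t)\|u-v\|^2\le\|u-p\|^2 .$$

Apply this to the three averaging steps of (1.1) and add the results to (3.2). □

**Theorem 3.2.** *Under the assumptions of Lemma 3.1, including* (E), *suppose that there are constants $\lambda,a,b$ with*

$$\lambda_n\ge\lambda>0\quad\text{and}\quad0<a\le\alpha_n,\beta_n,\gamma_n\le b<1\quad\text{for all }n.\tag{3.3}$$

*Then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

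*Proof.* The four terms of $\delta_n$ are nonnegative. By (3.1), $\|x_n-p\|$ is therefore nonincreasing, and so convergent, for each $p\in\mathcal F$. Hence $\{x_n\}$ is bounded and $\delta_n\to0$. By (3.3),

$$f(w_n)\to m,\qquad w_n-r_n\to0,\qquad z_n-q_n\to0,\qquad y_n-p_n\to0.\tag{3.4}$$

By (1.1), the differences $z_n-w_n$, $y_n-z_n$ and $x_{n+1}-y_n$ also tend to $0$.

Let $\bar x$ be a weak cluster point of $\{x_n\}$, and restrict $n$ to a subsequence along which $x_{n+1}\rightharpoonup\bar x$. Along it, $w_n,z_n,y_n$ are bounded and converge weakly to $\bar x$. Thus $f(\bar x)\le\lim f(w_n)=m$, so $\bar x$ minimizes $f$. In particular, $\bar x\in C$.

Let $(T,u_n,v_n)$ be any of $(T_1,w_n,r_n)$, $(T_2,z_n,q_n)$, $(T_3,y_n,p_n)$. Choose a point $s_n$ of the compact set $T\bar x$ nearest to $v_n$. Then

$$\|v_n-s_n\|\le\mathcal H(Tu_n,T\bar x)\le\|u_n-\bar x\|.$$

Along a further subsequence, $s_n\to s\in T\bar x$, and so $(v_n-s_n)-(u_n-\bar x)\to\bar x-s$ by (3.4). Lemma 2.1 yields

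$$\|\bar x-s\|^2=\lim\big(\|v_n-s_n\|^2-\|u_n-\bar x\|^2\big)\le0 .$$

Hence $\bar x=s\in T\bar x$. This proves that every weak cluster point lies in $\mathcal F$.

If $\bar x$ and $\hat x$ are weak cluster points, it follows that the whole sequence $\|x_n-\hat x\|^2-\|x_n-\bar x\|^2$ converges. By Lemma 2.1, its limit is $\|\bar x-\hat x\|^2$ along a subsequence with $x_n\rightharpoonup\bar x$, and $-\|\bar x-\hat x\|^2$ along one with $x_n\rightharpoonup\hat x$. So $\bar x=\hat x$, and $x_n\rightharpoonup\bar x\in\mathcal F$. □

Taking the three mappings equal gives the corresponding form of [1, Corollary 3.3].

**Corollary 3.3.** *Let $T:C\to K(C)$ be nonexpansive, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. Assume that $\mathcal F=F(T)\cap\operatorname{arg\,min}f$ is nonempty and that $Tp=\{p\}$ for all $p\in\mathcal F$. If (3.3) holds, then every sequence given by (1.1) with $x_1\in C$ and $T_1=T_2=T_3=T$ converges weakly to a point of $\mathcal F$.*

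The criterion for strong convergence needs (E) but not (3.3).

**Theorem 3.4.** *Under the assumptions of Lemma 3.1, $\{x_n\}$ converges strongly to a point of $\mathcal F$ if and only if $\liminf_{n}\operatorname{dist}(x_n,\mathcal F)=0$.*

*Proof.* Necessity is clear. For sufficiency, let $k\ge n$ and $p\in\mathcal F$. By (3.1),

$$\|x_k-x_n\|\le\|x_k-p\|+\|x_n-p\|\le2\|x_n-p\|.$$

Hence $\|x_k-x_n\|\le2\operatorname{dist}(x_n,\mathcal F)$, and $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x\in C$ satisfies $\operatorname{dist}(\bar x,\mathcal F)=0$, so $f(\bar x)\le m$ by lower semi-continuity. Also, for every $p\in\mathcal F$,

$$\operatorname{dist}(\bar x,T_i\bar x)\le\|\bar x-p\|+\mathcal H(T_ip,T_i\bar x)\le2\|\bar x-p\| .$$

Taking the infimum over $p$ gives $\bar x\in T_i\bar x$ for $i=1,2,3$. Thus $\bar x\in\mathcal F$. □

**Remark 3.5.** The proximal step enters the proofs only through (3.2). Both theorems therefore hold for any choice of $w_n\in C$ that satisfies (3.2) for all $p\in\mathcal F$.

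Such a choice need not satisfy $x_n-w_n\to0$. Take $C=H=\ell^2$ with standard basis $\{e_k\}$, $f(\xi)=\sum_{k\ge1}2^{-k}\xi_k^2$, $T_ix=\{x\}$, and all parameters equal to $1/2$. Then $\mathcal F=\{0\}$. Put

$$x_n=\rho_ne_n,\qquad w_n=x_{n+1},\qquad\rho_n=\prod_{k=1}^n(1+2^{-k})^{-1/2}.$$

Then (3.2) holds with equality, while $\|x_n-w_n\|\ge\inf_k\rho_k>0$.

We close by showing that the two hypotheses missing from the statement in [1] cannot be dropped. In both examples $C=H=\mathbb R$, $f=0$ and $\lambda_n=1$, so $w_n=x_n$. The role of the endpoint condition in multivalued iterations is well known; see Song and Wang [16] and, for related schemes, [6].

**Example 3.6.** Let $T_ix=[-1,1]$ for all $x$ and $i$, and let $\alpha_n=\beta_n=\gamma_n=1/2$. Then $\mathcal F=[-1,1]$, and every hypothesis of Theorem 3.2 except (E) holds. Choose $x_1=0$ and $r_n=q_n=p_n=(-1)^n$. Then

$$x_{n+1}=\tfrac18x_n+\tfrac78(-1)^n .$$

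So $x_n\in\mathcal F$ and $(-1)^nx_{n+1}\ge3/4$ for all $n$, and the sequence diverges. Hence Theorems 3.2 and 3.4 both fail without (E).

**Example 3.7.** Let $T_1x=\{-x\}$ and $T_2x=T_3x=\{x\}$. Then $\mathcal F=\{0\}$ and (E) holds. Take

$$\alpha_n=\beta_n=\frac12,\qquad\gamma_n=1-\frac1{2(n+1)^2}.$$

All coefficients lie in $[1/2,1)$, as the statement in [1] allows. Starting from $x_1=1$, we get

$$x_{n+1}=-\Big(1-\frac1{(n+1)^2}\Big)x_n,\qquad\text{so}\qquad x_n=(-1)^{n-1}\,\frac{n+1}{2n},$$

which diverges. Hence the bound $\gamma_n\le b<1$ in Theorem 3.2 cannot be replaced by $\gamma_n<1$. Permuting the mappings and their coefficients gives the same conclusion for $\alpha_n$ and for $\beta_n$.
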